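# Minimax Rates for Private Predict-then-Optimize over Every Feasible Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Qin bound the excess SPO+ risk of differentially private gradient descent by a rate that grows with the number of model parameters. We determine the optimal rate for an unrestricted number of features, up to logarithmic factors, for every compact convex feasible region $S\subset\mathbb R^d$. Let $a_k$ be the worst-case regret of the best menu of $2^{k-1}$ decisions from $S$. Once $n\varepsilon\gtrsim d^{3/2}\ln(1/\delta)$, the rate is $\max_k k^{1/4}a_k/\sqrt{n\varepsilon}$. It is attained by a multiscale Gaussian descent followed by a nonlinear decoder, and on some regions every private linear predictor is worse by a polynomial factor. The lower bound applies to arbitrary policies and to noiseless costs, so it also gives the rate of the nonconvex SPO loss in that case.

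*Key words:* Differential Privacy, Smart Predict-then-Optimize, Minimax Rates, Chaining.

## 1. Introduction

Routing, assignment and allocation decisions often rest on cost forecasts learned from personal records. Differential privacy (Dwork et al. 2006) limits what the resulting decision rule reveals about any one record. The SPO loss and its convex surrogate SPO+ (Elmachtoub and Grigas 2022) measure the quality of the decisions.

Wang and Qin (n.d.) brought these ideas together. Their Gaussian Descent learns a matrix $B\in\mathbb R^{d\times p}$ that maps $p$ features to $d$ costs, with a stated excess SPO+ risk of $\mathcal O(n^{-1/2}+\sqrt{dL}/(n\varepsilon))$, where $L=\ln(1/\delta)$. Noise must be added to every entry of $B$, so $d$ has to be read as $pd$ in this bound. Indeed, Theorem 3 below shows that neither this rate nor the one stated for their Exponential Descent can hold uniformly in $p$.

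Let $D$ and $\mathrm{gw}(S)$ be the diameter and Gaussian width of the feasible region. The best guarantee that we know how to obtain from earlier work is of order
$$
\frac D{\sqrt n}+\min\left\{\frac{D\sqrt{pdL}}{n\varepsilon},\ \frac{\sqrt{D\,\mathrm{gw}(S)}\;L^{1/4}}{\sqrt{n\varepsilon}}\right\}.\tag{1}
$$
The first branch is the general rate of private convex optimization (Bassily et al. 2019). The second comes from applying output perturbation (Jain and Thakurta 2014, Arora et al. 2022) to vector predictions. With many features, (1) is in general not optimal. The correct rate is governed by $\kappa(S)=\max_k k^{1/4}a_k$.

We make three contributions.

1. For every $S$, we show that the minimax excess SPO+ risk is $\kappa(S)/\sqrt{n\varepsilon}$ within a factor $\mathcal O(L^{1/4}\ln^{5/4}(2d))$, provided $p\gtrsim n\varepsilon\gtrsim d^{3/2}L$ and $\delta\le n^{-2}$. For balls, cubes and assignment polytopes with $d\ge L$, the bounds match up to a universal constant. The upper bound holds for all $n$ and $p$.

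2. Our upper bound is at most a constant times the second branch of (1), and it can be smaller by a factor $d^{1/8}$, up to logarithms. We prove that no private algorithm that outputs a linear predictor can achieve this gain.

3. We show that the same rate governs the SPO loss for noiseless costs. Under concentrated privacy we obtain the rate at every sample size, even when only one decision is released.

### 1.1. Related Literature

For scalar generalized linear models, rates free of $p$ were developed by Jain and Thakurta (2014), Song et al. (2021) and Arora et al. (2022). The last paper proves that $(n\varepsilon)^{-1/2}$ is optimal, which corresponds to $d=1$ here. Ghazi et al. (2024) treat sparse gradients by output perturbation followed by an $\ell_\infty$ projection, a one-scale relative of our decoder. Dwork and Feldman (2018) study the privacy of a single prediction.

The closest geometric work is Błasiok et al. (2019). Their chaining mechanism estimates a *mean* by splitting each data point across scales. Its error involves the packing-number analogue of $\kappa(S)$, and they prove optimality at constant accuracy under concentrated privacy. We take the multiscale idea from them. The SPO+ loss does not split across scales, so we introduce a lifted loss and a decoder.

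Packing lower bounds do not extend to approximate privacy, and Lyu and Talwar (2024) give sets on which they fail. Our lower bound instead builds on fingerprinting (Bun et al. 2014) in its score form (Cai et al. 2023), and on the use of group privacy by Steinke and Ullman (2016). The new step is to hide the costs in Gaussian features and to bound how far a private output can move any Lipschitz function of the hidden matrix. This works for every $S$ and every policy.

### 1.2. Notations

The dataset $\mathcal D$ consists of $n$ independent draws $(x_i,c_i)$ from a distribution $P$ with $\|x\|\le1$ and $\mathbb E\|c\|<\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The unit $\ell_1$ and $\ell_2$ balls are $\mathbb B_1$ and $\mathbb B_2$. The set $S$ is compact and convex with diameter $D>0$, and $\mathrm{gw}(S)=\mathbb E\max_{w\in S}g^\top w$ for $g\sim\mathcal N(0,I_d)$. Throughout, $0<\varepsilon\le1\le L=\ln(1/\delta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

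## 2. Preliminaries for Differential Privacy

**Definition 1.** Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\mathbb P[\mathcal A(\mathcal D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(\mathcal D')\in E]+\delta$ for all neighbors and all events $E$. It is *$\rho$-zCDP* (zero-concentrated DP) if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between the two outputs is at most $\rho\alpha$.

We use the following facts (Dwork and Roth 2014, Bun and Steinke 2016).

- Both notions are preserved by post-processing.
- Adding standard Gaussian noise to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/2$-zCDP. The parameters $\rho$ add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho L},\delta)$-DP.
- For datasets differing in $r$ records, $(\varepsilon,\delta)$-DP gives the parameters $(r\varepsilon,\ re^{(r-1)\varepsilon}\delta)$, and $\rho$-zCDP gives KL divergence at most $r^2\rho$.

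## 3. Preliminaries for SPO

### 3.1. Smart Predict-then-Optimize

Fix a measurable choice $w^*(c)\in\arg\min_{w\in S}c^\top w$, and put $\mathrm{reg}(w,c)=c^\top(w-w^*(c))$. The SPO loss $\ell_{SPO}(u,c)$ is the largest value of $\mathrm{reg}(w,c)$ over decisions $w$ that are optimal for the prediction $u$. The SPO+ loss is
$$
\ell(u,c)=\max_{w\in S}\,(c-2u)^\top(w-w^*(c)).\tag{2}
$$
It is convex in $u$, vanishes at $u=c$, and satisfies $\ell\ge\ell_{SPO}\ge0$ (Elmachtoub and Grigas 2022).

For a predictor $f$, let $\mathcal L(f)=\mathbb E_P\,\ell(f(x),c)$. We identify a matrix $B$ with the predictor $x\mapsto Bx$. An algorithm with output $\hat f$ has excess risk
$$
\mathcal R(P)=\mathbb E\,\mathcal L(\hat f)-\min_{\|B\|_F\le1}\mathcal L(B).
$$
By homogeneity, other bounds on $\|B\|_F$ and $\|x\|$ multiply all rates by their product.

We call $P$ *noiseless* if $c=B^*x$ almost surely for some $B^*$ with $\|B^*\|_F\le1$. A *policy* is any measurable map from features to $S$. The seed of a randomized policy is regarded as part of the output.

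### 3.2. Menus

**Definition 2.** A *menu* is a finite nonempty subset of $S$. For integers $k\ge1$, let
$$
a_k=\min_{|M|\le2^{k-1}}\ \max_{\|v\|\le1}\ \min_{w\in M}\mathrm{reg}(w,v),
$$
where $M$ ranges over menus. Define
$$
\kappa=\max_{k\ge1}k^{1/4}a_k,\qquad
\bar\kappa_J=\Big(\sum_{j=0}^{J-1}\big(2^{j/4}a_{2^j}\big)^{4/5}\Big)^{5/4},\qquad \bar\kappa=\bar\kappa_\infty .
$$

Comparing support functions shows that $a_k$ is the least $a$ such that $S\subset\mathrm{conv}(M)+a\mathbb B_2$ for some menu with $|M|\le2^{k-1}$.

**Lemma 1.** *We have $D/2\le a_1\le D$ and $a_k\le3D\,2^{-(k-1)/d}$. Moreover,*
$$
\kappa\lesssim\bar\kappa\lesssim\min\left\{\kappa\ln^{5/4}(2d),\ \sqrt{D\,\mathrm{gw}(S)}\right\}.
$$

### 3.3. Lifting

Fix $J\ge1$ and write $\alpha_j=a_{2^j}$. We may assume that $\alpha_j>0$ for $j<J$, since otherwise we can decrease $J$. Let $M_j$ be a menu attaining $\alpha_j$. For $j<J$, define
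$$
\Gamma_j=\{w-\mathrm{Proj}_{\mathrm{conv}(M_j)}(w):w\in M_{j+1}\},\qquad |u|_j=\max_{\gamma\in\Gamma_j}|\gamma^\top u|.
$$
The set $\Gamma_j\cup(-\Gamma_j)$ has at most $2^{2^{j+1}}$ points, each of norm at most $\alpha_j$. The standard bound on Gaussian maxima therefore gives
$$
|u|_j\le\alpha_j\|u\|,\qquad \mathbb E|g|_j\le2\alpha_j2^{j/2}\quad\text{for }g\sim\mathcal N(0,I_d).\tag{3}
$$

We keep one prediction for each scale. For $y=(y_0,\dots,y_{J-1})\in(\mathbb R^d)^J$, put
$$
\Delta(u,y)=\sum_{j<J}|u-y_j|_j+\alpha_J\|u\|,\qquad
\tilde\ell(y,c)=\inf_u\{\ell(u,c)+8\Delta(u,y)\}.
$$
The *decoder* $\mathrm{dec}(y)$ is the least-norm minimizer of $\Delta(\cdot,y)$. It exists because this nonnegative convex function is either coercive or polyhedral.

**Lemma 2.** *The function $\tilde\ell(\cdot,c)$ is convex, and*

1. $\ell(\mathrm{dec}(y),c)\le\tilde\ell(y,c)$;
2. $|\tilde\ell(y,c)-\tilde\ell(y',c)|\le8\sum_{j<J}|y_j-y'_j|_j$;
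3. $\tilde\ell((u,\dots,u),c)\le\ell(u,c)+8\alpha_J\|u\|$.

## 4. The Multiscale Gaussian Descent Method

The method trains matrices $\mathbf B=(B_0,\dots,B_{J-1})$ jointly on the lifted loss. Write $\mathbf Bx=(B_jx)_{j<J}$. Coarse scales need much noise, but the loss sees that noise in few directions. Fine scales have many directions, but they have small gradients and need little noise.

---

**Algorithm 1: Multiscale Gaussian Descent (MGD)**

**Input:** dataset $\mathcal D$, depth $J$, privacy level $\mu\in(0,1]$.

Set $T=n^2$, $\mathbf B^1=0$, and
$$
\lambda_j=\Big(\frac{2^{j/4}\alpha_j}{\bar\kappa_J}\Big)^{4/5},\qquad \sigma_j=\frac{16\alpha_j}{\mu\sqrt{\lambda_j}},\qquad \eta=\frac{\sqrt\mu}{35\,\bar\kappa_J\,n^{3/2}}.
$$

**For** $t=1,\dots,T$:

1. For each record, choose by a fixed rule a subgradient of $\mathbf B\mapsto\tilde\ell(\mathbf Bx_i,c_i)$ at $\mathbf B^t$. Let $(G^t_j)_{j<J}$ be their average.
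2. Draw independent standard Gaussian matrices $Z^t_j$ and set $B_j^{t+1}=B_j^t-\dfrac{\eta}{\lambda_j}\,(G_j^t+\sigma_jZ_j^t)$.

**Output:** the predictor $\hat f(x)=\mathrm{dec}(\bar{\mathbf B}x)$, where $\bar{\mathbf B}=\frac1T\sum_{t=1}^T\mathbf B^t$, and the policy $w^*\circ\hat f$.

---

**Theorem 1.** *MGD is $\mu^2/2$-zCDP. With $\mu=\varepsilon/(2\sqrt L)$, it is $(\varepsilon,\delta)$-DP.*

The whole predictor is private, so it can serve any number of future decisions.

**Theorem 2 (Upper Bound).** *For all $S,n,p$ and $P$, MGD satisfies*
$$
\mathcal R(P)\le8a_{2^J}+\frac{35\,\bar\kappa_J}{\sqrt{n\mu}}.
$$
*In particular, with $\mu=\varepsilon/(2\sqrt L)$ and $J$ large enough,*
$$
\mathcal R(P)\le\frac{50\,\bar\kappa\,L^{1/4}}{\sqrt{n\varepsilon}}.
$$

The lower bound holds in the following regime, where $C_0\ge10^4$ is a sufficiently large universal constant:
$$
\delta\le n^{-2},\qquad n\varepsilon\ge C_0\,d^{3/2}L,\qquad p\ge5n\varepsilon.\tag{A}
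$$

**Theorem 3 (Lower Bound).** *Assume (A). For every $S$ and every $(\varepsilon,\delta)$-DP algorithm that outputs a policy $\pi$, there is a noiseless $P$ such that*
$$
\mathbb E\,\mathrm{reg}(\pi(x),c)\ \gtrsim\ \frac{\max_k\,(k\min\{k,L\})^{1/4}a_k}{\sqrt{n\varepsilon}}\ \ge\ \frac{\kappa}{\sqrt{n\varepsilon}}.
$$
*The same bound holds for the excess risk $\mathcal R(P)$ of every $(\varepsilon,\delta)$-DP algorithm that outputs a predictor.*

Combining these theorems with Lemma 1, under (A) we obtain
$$
\frac{\kappa}{\sqrt{n\varepsilon}}\ \lesssim\ \inf_{(\varepsilon,\delta)\text{-DP}}\ \sup_P\ \mathcal R(P)\ \lesssim\ L^{1/4}\ln^{5/4}(2d)\,\frac{\kappa}{\sqrt{n\varepsilon}}.\tag{4}
$$

Wang and Qin require privacy only for the decision made at one upcoming feature vector. Under concentrated privacy, MGD is nearly optimal for this weaker requirement too, with no condition relating $n$ to $d$.

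**Theorem 4 (Single Decision).** *Let $1/n\le\mu\le1$ and $p\ge n\mu$, and put*
$$
r_n=\max_k\,a_k\min\{1,\ k^{1/4}/\sqrt{n\mu}\}.
$$
*With a suitable $J$, MGD has $\mathcal R(P)\lesssim r_n\ln^{5/4}(2n\mu)$. Conversely, suppose that an algorithm maps $(\mathcal D,x)$ to a decision $w$ and is $\mu^2/2$-zCDP in $\mathcal D$ for each fixed $x$. Then $\mathbb E\,\mathrm{reg}(w,c)\gtrsim r_n$ for some noiseless $P$.*

## 5. The Limits of Linear Predictors

Gaussian Descent and both methods behind (1) output a matrix. The next theorem shows that no method of this kind attains (4).

**Theorem 5.** *Let $S=\mathbb B_1+d^{-1/4}\mathbb B_2\subset\mathbb R^d$ and assume (A). MGD satisfies*
$$
\sup_P\mathcal R(P)\lesssim\frac{(L\ln(2d))^{1/4}}{\sqrt{n\varepsilon}}.
$$
*Every $(\varepsilon,\delta)$-DP algorithm that outputs a linear predictor, of any norm, satisfies*
$$
\sup_P\mathcal R(P)\gtrsim\frac{d^{1/8}}{\sqrt{n\varepsilon}}.
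$$

## 6. From SPO+ to SPO

Since $\ell_{SPO}\le\ell$, Theorem 2 bounds the true decision loss without any symmetry or continuity assumption on the costs.

**Corollary 1.** *For every $P$, the $(\varepsilon,\delta)$-DP version of MGD satisfies*
$$
\mathbb E\,\ell_{SPO}(\hat f(x),c)\le\min_{\|B\|_F\le1}\mathcal L(B)+\frac{50\,\bar\kappa\,L^{1/4}}{\sqrt{n\varepsilon}}.
$$
*Under (A), both bounds in (4) hold for the minimax decision regret over noiseless distributions.*

For the second statement, the minimum vanishes when $P$ is noiseless, and Theorem 3 supplies the lower bound.

## 7. Examples

**Corollary 2.** *For each region below, $\kappa\asymp\bar\kappa\asymp DK^{1/4}$. If (A) holds and $K\gtrsim L$, then the minimax excess SPO+ risk and the minimax noiseless decision regret are both $\asymp D(KL)^{1/4}/\sqrt{n\varepsilon}$.*

| Feasible region | $K$ | Order of $\kappa$ |
|---|---|---|
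| Unit ball | $d$ | $d^{1/4}$ |
| Cube $[0,1]^d$ | $d$ | $d^{3/4}$ |
| Probability simplex, $d\ge2$ | $\ln d$ | $(\ln d)^{1/4}$ |
| $m\times m$ assignment polytope, $m\ge2$ | $m\ln m$ | $m^{3/4}(\ln m)^{1/4}$ |

## 8. Conclusion

With many features, the cost of privacy in predict-then-optimize is determined by how well small menus approximate the feasible region. Three questions remain open here. For general $S$, our bounds differ by logarithmic factors. We do not determine the rate for small $p$, where the first branch of (1) can be better. Finally, optimal menus can be exponentially large, so we make no claim of polynomial running time.

## References

Arora, R., R. Bassily, C. Guzmán, M. Menart, E. Ullah. 2022. Differentially private generalized linear models revisited. *NeurIPS*.

Bassily, R., V. Feldman, C. Guzmán, K. Talwar. 2020. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.

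Bassily, R., V. Feldman, K. Talwar, A. Thakurta. 2019. Private stochastic convex optimization with optimal rates. *NeurIPS*.

Błasiok, J., M. Bun, A. Nikolov, T. Steinke. 2019. Towards instance-optimal private query release. *SODA*.

Bousquet, O., A. Elisseeff. 2002. Stability and generalization. *JMLR* **2** 499–526.

Bun, M., T. Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Bun, M., J. Ullman, S. Vadhan. 2014. Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Cai, T. T., Y. Wang, L. Zhang. 2023. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Dwork, C., V. Feldman. 2018. Privacy-preserving prediction. *COLT*.

Dwork, C., F. McSherry, K. Nissim, A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.

Dwork, C., A. Roth. 2014. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* **9** 211–407.

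Elmachtoub, A. N., P. Grigas. 2022. Smart "predict, then optimize". *Management Science* **68** 9–26.

Ghazi, B., C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. 2024. Differentially private optimization with sparse gradients. arXiv:2404.10881.

Houdré, C., V. Pérez-Abreu, D. Surgailis. 1998. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* **4** 651–668.

Jain, P., A. Thakurta. 2014. (Near) dimension independent risk bounds for differentially private learning. *ICML*.

Lyu, X., K. Talwar. 2024. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.

Mania, H., X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. I. Jordan. 2017. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.* **27** 2202–2229.

Salman, H., et al. 2019. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*.

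Song, S., T. Steinke, O. Thakkar, A. Thakurta. 2021. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*.

Steinke, T., J. Ullman. 2016. Between pure and approximate differential privacy. *J. Privacy and Confidentiality* **7**(2).

Tropp, J. A. 2015. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8** 1–230.

Wang, S., H. Qin. n.d. Privacy-enhanced methods for the predict-then-optimize framework. Manuscript.

## A. Omitted Proofs in Section 3

*Proof of Lemma 1.* The number $a_1$ is the least radius of a ball that is centered in $S$ and contains $S$, so $D/2\le a_1\le D$.

Use a maximal $r$-separated subset of $S$ as a menu. Its regret is at most $r$. For $r\le D$, a volume comparison bounds its size by $(3D/r)^d$, which gives $a_k\le3D\,2^{-(k-1)/d}$. Sudakov's inequality bounds the logarithm of its size by a constant times $\mathrm{gw}(S)^2/r^2$, which gives $a_k\lesssim\mathrm{gw}(S)/\sqrt k$. Hence
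$$
2^{j/4}a_{2^j}\lesssim\min\{2^{j/4}D,\ 2^{-j/4}\mathrm{gw}(S)\},
$$
and summing two geometric series yields $\bar\kappa\lesssim\sqrt{D\,\mathrm{gw}(S)}$.

There are $\mathcal O(\ln(2d))$ indices with $2^j\le d^2$, and each contributes at most $\kappa^{4/5}$ to $\bar\kappa^{4/5}$. For the other indices, $a_{2^j}\le6D\,2^{-2^{j/2}}$, so together they contribute $\mathcal O(D^{4/5})=\mathcal O(\kappa^{4/5})$. Finally, $\kappa\le2^{1/4}\bar\kappa$ because $a_k$ is nonincreasing. □

*Proof of Lemma 2.* Partial minimization of a jointly convex function preserves convexity. Item 2 follows from the triangle inequality, and item 3 follows by evaluating the infimum at $u$.

For item 1, note that $M_0$ is a single point and that $\mathrm{conv}(M_{j+1})\subset\mathrm{conv}(M_j)+\mathrm{conv}(\Gamma_j)$. Therefore
$$
S\subset M_0+\sum_{j<J}\mathrm{conv}(\Gamma_j)+\alpha_J\mathbb B_2 .
$$
Let $u'=\mathrm{dec}(y)$ and let $u$ be arbitrary. By (2) and this inclusion,
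$$
\begin{aligned}
\ell(u',c)-\ell(u,c)&\le2\max_{w,w'\in S}(w-w')^\top(u'-u)\\
&\le4\Big(\sum_{j<J}|u'-u|_j+\alpha_J\|u'-u\|\Big)\\
&\le4\Delta(u',y)+4\Delta(u,y)\le8\Delta(u,y).
\end{aligned}
$$
Taking the infimum over $u$ proves item 1. □

## B. Proofs of Theorems 1 and 2

By Lemma 2 and (3), block $j$ of any subgradient of $\mathbf B\mapsto\tilde\ell(\mathbf Bx,c)$ has Frobenius norm at most $8\alpha_j$. The weights satisfy
$$
\sum_j\lambda_j=1,\qquad\sum_j\alpha_j^2\,2^{j/2}\lambda_j^{-3/2}=\bar\kappa_J^2.\tag{5}
$$

*Proof of Theorem 1.* Given $\mathbf B^t$, the statistic $(G_j^t/\sigma_j)_j$ has squared sensitivity at most $\sum_j(16\alpha_j/(n\sigma_j))^2=\mu^2/n^2$. Composing $n^2$ steps gives $\mu^2/2$-zCDP. For $\mu=\varepsilon/(2\sqrt L)$, the conversion to approximate privacy gives the parameter $\varepsilon^2/(8L)+\varepsilon/\sqrt2\le\varepsilon$. □

*Proof of Theorem 2.* We work with the inner product $\langle\mathbf B,\mathbf B'\rangle_\lambda=\sum_j\lambda_j\langle B_j,B_j'\rangle$. In its norm, each lifted loss is $H$-Lipschitz, where by (5)
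$$
H^2=\sum_j64\alpha_j^2/\lambda_j\le64\bar\kappa_J^2 .
$$
Let $\hat F$ and $F$ be the empirical and population lifted risks. Then $\nabla^t=(G^t_j/\lambda_j)_j$ is a subgradient of $\hat F$ at $\mathbf B^t$. Let $B^*$ minimize $\mathcal L$ over the unit Frobenius ball, and put $\mathbf B^*=(B^*,\dots,B^*)$, so that $\|\mathbf B^*\|_\lambda\le1$.

**Optimization.** As in perturbed iterate analysis (Mania et al. 2017), we subtract the accumulated noise. Put
$$
\Xi^t_j=-\frac{\eta\sigma_j}{\lambda_j}\sum_{t'<t}Z_j^{t'},\qquad \mathbf U^t=\mathbf B^t-\Xi^t .
$$
Then $\mathbf U^1=0$ and $\mathbf U^{t+1}=\mathbf U^t-\eta\nabla^t$. Convexity, followed by telescoping $\|\mathbf U^t-\mathbf B^*\|_\lambda^2$, gives
$$
\frac1T\sum_t\big[\hat F(\mathbf B^t)-\hat F(\mathbf B^*+\Xi^t)\big]\le\frac1T\sum_t\langle\nabla^t,\mathbf U^t-\mathbf B^*\rangle_\lambda\le\frac1{2\eta T}+\frac{\eta H^2}2 .
$$
The noise $\Xi^t$ is independent of the data. Given $x_i$, the vector $\Xi_j^tx_i$ is an isotropic Gaussian whose coordinates have standard deviation at most $\eta n\sigma_j/\lambda_j$. By Lemma 2, (3) and (5),
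$$
\mathbb E\hat F(\mathbf B^*+\Xi^t)\le\mathcal L(B^*)+8\alpha_J+8\sum_j\frac{\eta n\sigma_j}{\lambda_j}\,2\alpha_j2^{j/2}
=\mathcal L(B^*)+8\alpha_J+\frac{256\,\eta n\bar\kappa_J^2}{\mu}.
$$

**Generalization.** We follow Bassily et al. (2020). Run MGD on two neighboring datasets with the same noise, and let $e_t$ be the distance between the iterates. Subgradients of the $n-1$ shared losses are monotone, so
$$
e_{t+1}^2\le e_t^2+4\eta He_t/n+4\eta^2H^2 .
$$
Summing over at most $n^2$ steps shows that $e_*=\max_te_t$ satisfies $e_*^2\le4\eta Hn\,e_*+4\eta^2H^2n^2$. Hence $e_*\le5\eta Hn$.

Replacing one record therefore changes any lifted loss at $\bar{\mathbf B}$ by at most $5\eta H^2n$. Exchanging a training record with a fresh one (Bousquet and Elisseeff 2002) gives
$$
\mathbb E[F(\bar{\mathbf B})-\hat F(\bar{\mathbf B})]\le5\eta H^2n\le320\,\eta n\bar\kappa_J^2 .
$$

**Conclusion.** Lemma 2 gives $\mathcal L(\hat f)\le F(\bar{\mathbf B})$, and convexity gives $\hat F(\bar{\mathbf B})\le\frac1T\sum_t\hat F(\mathbf B^t)$. Since $\mu\le1$,
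$$
\mathcal R(P)\le8\alpha_J+\frac1{2\eta n^2}+\frac{(32+256+320)\,\eta n\bar\kappa_J^2}{\mu}\le8\alpha_J+\frac{35\bar\kappa_J}{\sqrt{n\mu}}.
$$
The second claim follows because $\alpha_J\to0$ and $35\sqrt2<50$. □

## C. Proof of Theorem 3

### C.1. A hard distribution of costs

**Lemma 3.** *Suppose that $k\ge300$ and $\sqrt k\,a_k\ge D/2$. There is a distribution $Q$ on $\mathbb B_2$ such that, for every $w\in S$,*
$$
Q\{v:\mathrm{reg}(w,v)\le a_k/2\}\le e^{-k/4}.
$$

*Proof.* We combine random sampling with the minimax theorem. Put $a=a_k$, $m=2^{k-1}$ and
$$
\phi(w,v)=\min\{1,\,(2-2\,\mathrm{reg}(w,v)/a)_+\}.
$$
Draw $w_1,\dots,w_m$ independently from any distribution $\nu$ on $S$. By the definition of $a_k$, some $v\in\mathbb B_2$ has $\phi(w_i,v)=0$ for all $i$. Symmetrization and contraction, with independent signs $\xi_i$, give
$$
\min_v\mathbb E_\nu\phi(w,v)\le\mathbb E\sup_v\Big[\mathbb E_\nu\phi(w,v)-\frac1m\sum_i\phi(w_i,v)\Big]
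\le\frac4a\,\mathbb E\sup_v\frac1m\sum_i\xi_i\,\mathrm{reg}(w_i,v)\le\frac{8D}{a\sqrt m}.
$$
For the last step, fix $w_0\in S$ and write $\mathrm{reg}(w_i,v)=v^\top(w_i-w_0)+\mathrm{reg}(w_0,v)$. Each part contributes at most $D/\sqrt m$ to the expected supremum.

The function $\phi$ is continuous on a product of compact sets. The minimax theorem therefore gives $Q$ with
$$
\max_w\mathbb E_Q\phi(w,v)\le16\sqrt k\,2^{-(k-1)/2}\le e^{-k/4}.
$$
Finally, $\phi=1$ whenever $\mathrm{reg}\le a/2$. □

### C.2. Hiding the costs in the features

Choose an integer $N\ge2$ such that $\beta=n\varepsilon/N$ lies in $[1,L/8]$. Put $q=3N\le p$ and use only the first $q$ feature coordinates. By (A),
$$
e^{2\beta}n\delta\le\delta^{1/4}\le n^{-1/2}\le1/100.\tag{6}
$$

Fix $s>0$ and an invertible $W\in\mathbb R^{d\times d}$ with $\|W\|_F^2\le2$. Let $V=(v_1,\dots,v_N)$ be vectors, possibly random, such that $b_i=sW^{-1}v_i$ has norm at most 1. Let $A$ be the matrix with rows $b_i^\top$, and put $\tau_i=(2-\|b_i\|^2)^{1/2}\in[1,\sqrt2]$.

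Draw standard Gaussian $\Theta,\Theta'\in\mathbb R^{d\times q}$ and $z_1,\dots,z_N\in\mathbb R^q$, independently of each other and of $V$. With $\varphi(X)=\mathrm{Proj}_{\mathbb B_2}(X/(3\sqrt q))$, define
$$
X_i=\Theta^\top b_i+\tau_iz_i,\qquad x_i=\varphi(X_i),\qquad c_i=sv_i/20 .
$$
Write $\omega=(V,\Theta,\Theta',z_1,\dots,z_N)$, and let $P_\omega$ be uniform on the $N$ atoms $(x_i,c_i)$. The dataset is formed from a sequence $\iota$ of $n$ independent uniform indices, drawn independently of $\omega$.

Let $o$ be the output of an $(\varepsilon,\delta)$-DP algorithm on this dataset. Let $o^{(i)}$ be its output when every copy of atom $i$ is replaced by $(0,0)$.

**Lemma 4.** *Let $\mathcal G$ be the event that $P_\omega$ is noiseless and $\|X_i\|\le3\sqrt q$ for all $i$. Then $\mathbb P(\mathcal G)\ge3/4$.*

*Proof.* Condition on $V$. Each $X_i$ is $\mathcal N(0,2I_q)$, so the norm condition fails with probability at most $Ne^{-q/2}\le0.1$.

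Let $X$ have rows $X_i^\top$. When the norm condition holds, the matrix
$$
B^*=\frac{3\sqrt q}{20}\,WA^\top(XX^\top)^{-1}X
$$
satisfies $B^*x_i=c_i$ for all $i$. The columns of $X$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succeq AA^\top+I$, so $A^\top\Sigma^{-1}A\preceq I$. The inverse Wishart formula $\mathbb E(XX^\top)^{-1}=\Sigma^{-1}/(q-N-1)$ gives
$$
\mathbb E\|B^*\|_F^2\le\frac9{400}\cdot\frac{q}{q-N-1}\,\|W\|_F^2\le0.09 .
$$
Markov's inequality completes the proof. □

**Lemma 5.** *If $\mathbb P[(o^{(i)},\omega)\in E\mid\iota]\le r$ for every $\iota$, then*
$$
\mathbb P[(o,\omega)\in E]\le e^{2\beta}r+\frac1{100N}.
$$
*Consequently, if $\theta$ is a function of $(o,V,\Theta,\Theta')$ with $\|\theta\|\le1$, then $\mathbb E(\theta^\top z_i)^2\le9\beta$.*

*Proof.* Let $n_i\sim\mathrm{Bin}(n,1/N)$ count the copies of atom $i$. Apply group privacy for fixed $(\omega,\iota)$ and average over $\omega$. Given $\iota$, the probability is at most $e^{\varepsilon n_i}r+n_ie^{\varepsilon(n_i-1)}\delta$. Since $e^\varepsilon-1\le2\varepsilon$,
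$$
\mathbb Ee^{\varepsilon n_i}\le e^{2\beta},\qquad\mathbb E\,n_ie^{\varepsilon(n_i-1)}\le\frac nNe^{2\beta}.
$$
The first claim now follows from (6).

Given $\iota$, the vector $z_i$ is independent of $(o^{(i)},V,\Theta,\Theta')$. The first claim and the Gaussian tail bound therefore give
$$
\mathbb P[(\theta^\top z_i)^2>y]\le\min\{1,2e^{2\beta-y/2}\}+\frac1{100N}.
$$
The integral of the right side over $[0,2q]$ is at most $4\beta+3.5$. The range $y>2q$ contributes at most $\mathbb E(\|z_i\|^2-2q)_+\le\mathrm{Var}(\|z_i\|^2)/(4q)=1/2$. The total is at most $9\beta$. □

**Lemma 6.** *Fix $V$. Suppose that each output $o$ determines a function $\Psi_o:\mathbb R^{d\times q}\to\mathbb R$ that is $\Lambda$-Lipschitz in Frobenius norm, with $\Psi_o(0)$ bounded. Then*
$$
|\mathbb E\Psi_o(\Theta)-\mathbb E\Psi_o(\Theta')|\le3\sqrt{N\beta}\,\|A\|\,\Lambda .
$$

*Proof.* Put $\Theta_t=t\Theta+\sqrt{1-t^2}\,\Theta'$. For Lipschitz functions $\Psi$ and $f$, the Gaussian covariance identity (see Houdré et al. 1998) states that
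$$
\mathrm{Cov}(\Psi(\Theta),f(\Theta))=\int_0^1\mathbb E\langle\nabla\Psi(\Theta_t),\nabla f(\Theta)\rangle\,dt .
$$
Fix values of $X$ and $o$. Apply the identity to $\Psi_o$ and to the conditional density $f(\Theta)$ of $X$ given $\Theta$, for which $\nabla\ln f=\sum_ib_iz_i^\top/\tau_i$. The law of $o$ given $X$ does not depend on $(\Theta,\Theta')$. Integrating over this law and then over $X$ gives
$$
\mathbb E\Psi_o(\Theta)-\mathbb E\Psi_o(\Theta')=\int_0^1\mathbb E\sum_i\frac{(Y_t^\top b_i)^\top z_i}{\tau_i}\,dt,\qquad Y_t=\nabla\Psi_o(\Theta_t).
$$
Fubini's theorem applies because $Y_t$ is bounded and the score is integrable.

Let $\theta_i$ be the unit vector along $Y_t^\top b_i$, or zero if this vector vanishes. We have $\sum_i\|Y_t^\top b_i\|^2=\|AY_t\|_F^2\le\|A\|^2\Lambda^2$. By Cauchy–Schwarz and Lemma 5, the integrand has absolute value at most
$$
\|A\|\Lambda\Big(\sum_i\mathbb E(\theta_i^\top z_i)^2\Big)^{1/2}\le3\sqrt{N\beta}\,\|A\|\Lambda .\qquad\square
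$$

The next fact is standard. A version of it underlies randomized smoothing (Salman et al. 2019).

**Lemma 7.** *Let $U\subset\mathbb R^q$ be measurable, $\tau\ge1$ and $h>0$. Put $F(y)=\mathbb P[y+\tau z\in U]$ for $z\sim\mathcal N(0,I_q)$. Then $y\mapsto\min\{\sqrt h,\sqrt{2\ln(1/F(y))}\}$ is 1-Lipschitz.*

*Proof.* If $U$ or its complement is null, the function is constant. Otherwise $F$ is smooth with values in $(0,1)$, and $\zeta=\tau\nabla\ln F(y)$ equals $\mathbb E[z\mid y+\tau z\in U]$. Jensen's inequality gives
$$
e^{\|\zeta\|^2}\le\mathbb E[e^{\zeta^\top z}\mid y+\tau z\in U]\le e^{\|\zeta\|^2/2}/F(y).
$$
Thus $\|\nabla\ln F\|\le\sqrt{2\ln(1/F)}$, and the chain rule finishes the proof. □

### C.3. Completing the proof

Let $k$ maximize $(k\min\{k,L\})^{1/4}a_k$, and write $a=a_k$. Comparison with $k=1$ gives $\sqrt k\,a\ge D/2$. Lemma 1 then gives $2^{(k-1)/d}\le6\sqrt k$. Hence $k\lesssim d\ln(2d)\le dL$, where the last step uses (A).

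**Case 1: $k<300$.** It suffices to prove a bound of order $D/\sqrt{n\varepsilon}$. Let $v$ be a unit vector along a diameter of $S$, so that $\mathrm{reg}(w,v)+\mathrm{reg}(w,-v)=D$ for all $w\in S$. Take $N=\lceil4n\varepsilon\rceil\le p$ equally likely atoms $(e_i,\pm v/\sqrt N)$ with independent uniform signs. Every such distribution is noiseless.

Changing one record moves the output by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. Flipping one sign therefore moves it by at most $2n\varepsilon/N\le1/2$. The expected regret at each atom, averaged over the signs, is thus at least $D/(4\sqrt N)$.

**Case 2: $k\ge300$.** Put $h=k/4$ and draw the $v_i$ independently from the distribution $Q$ of Lemma 3. Set
$$
\beta_0=\min\Big\{\frac h{32},\frac L8\Big\},\quad N=\Big\lceil\frac{n\varepsilon}{\beta_0}\Big\rceil,\quad W=\Big(\mathbb E_Q\,vv^\top+\frac Id\Big)^{1/2},\quad s^2=\frac{\sqrt{h\beta}}{72\,n\varepsilon}.
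$$
By (A), we have $1\le\beta_0/2\le\beta\le\beta_0$ and $N\ge\max\{2,d\ln d\}$. Since $\sqrt{h\beta}\lesssim\sqrt d\,L$, we also have $\|b_i\|^2\le s^2d\le1$ when $C_0$ is large. The construction of Section C.2 therefore applies.

The matrix Chernoff bound (Tropp 2015, Theorem 5.1.1) states that independent positive semidefinite $d\times d$ matrices $Y_i$ of norm at most $R$ satisfy $\mathbb E\|\sum_iY_i\|\le(e-1)\|\sum_i\mathbb EY_i\|+R\ln d$. Since $\mathbb E\,b_ib_i^\top\preceq s^2I$, it gives $\mathbb E\|A\|^2\le3Ns^2$.

For the output policy $\pi$, define
$$
U_i=\{X:\mathrm{reg}(\pi(\varphi(X)),v_i)\le a/2\},\qquad F_i(y)=\mathbb P_z[y+\tau_iz\in U_i],
$$
$$
g_i=\min\Big\{\sqrt h,\sqrt{2\ln(1/F_i)}\Big\},\qquad\Psi_\pi(\Theta)=\frac1N\sum_ig_i(\Theta^\top b_i).
$$
By Lemma 7 and Cauchy–Schwarz, $\Psi_\pi$ is $(\|A\|/\sqrt N)$-Lipschitz. Applying Lemma 6 for each $V$ and averaging gives
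$$
\mathbb E\Psi_\pi(\Theta')-\mathbb E\Psi_\pi(\Theta)\le3\sqrt\beta\,\mathbb E\|A\|^2\le9\sqrt\beta\,Ns^2=\sqrt h/8.\tag{7}
$$

*The value at $\Theta'$.* First replace $\pi$ by $\pi^{(i)}$ and condition on $\iota$. The policy $\pi^{(i)}$ is independent of $(v_i,\Theta')$. For a fresh Gaussian $z$, the vector $\Theta'^\top b_i+\tau_iz$ is $\mathcal N(0,2I_q)$ whatever the value of $v_i$. The decision at this vector is therefore independent of $v_i$, and Lemma 3 gives $\mathbb EF_i(\Theta'^\top b_i)\le e^{-h}$.

By Markov's inequality, the event $F_i(\Theta'^\top b_i)>e^{-h/2}$ has probability at most $e^{-h/2}$. By Lemma 5, its probability for $\pi$ itself is at most $e^{2\beta-h/2}+0.01\le0.02$. Outside this event, $g_i(\Theta'^\top b_i)=\sqrt h$. Hence
$$
\mathbb E\Psi_\pi(\Theta')\ge0.98\sqrt h.\tag{8}
$$

*The value at $\Theta$.* Consider the event that $X_i\in U_i$ and $F_i(\Theta^\top b_i)\le e^{-h/8}$. For $\pi^{(i)}$, its probability given $\iota$ is at most $e^{-h/8}$, because $z_i$ is independent of $(\pi^{(i)},V,\Theta)$. By Lemma 5, its probability for $\pi$ is at most $e^{-h/16}+0.01\le0.02$.

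Outside this event, $X_i\in U_i$ implies $g_i(\Theta^\top b_i)\le\sqrt h/2$. Let $\psi$ be the fraction of indices with $X_i\notin U_i$. Then
$$
\mathbb E\Psi_\pi(\Theta)\le\tfrac12\sqrt h\,(1.02+\mathbb E\psi).\tag{9}
$$

Inequalities (7)–(9) give $\mathbb E\psi\ge1/2$, so $\mathbb E[\psi\mathbf 1_{\mathcal G}]\ge1/4$ by Lemma 4. The regret of $\pi$ under $P_\omega$ is at least $\psi\,sa/40$. For some $\omega\in\mathcal G$, the expected regret is therefore at least
$$
\frac{sa}{160}\gtrsim\frac{(k\min\{k,L\})^{1/4}a_k}{\sqrt{n\varepsilon}}.
$$

For an algorithm that outputs a predictor $\hat f$, apply the result to $\pi=w^*\circ\hat f$. On a noiseless distribution, $\mathcal R(P)=\mathbb E\mathcal L(\hat f)\ge\mathbb E\,\mathrm{reg}(\pi(x),c)$. □

## D. Proof of Theorem 4

Take $J=\max\{1,\lceil2\log_2(n\mu)\rceil\}$. Then $a_{2^J}\le r_n$ and $\bar\kappa_J/\sqrt{n\mu}\le J^{5/4}r_n$, so Theorem 2 gives the upper bound.

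For the lower bound, let $k$ attain $r_n$. Comparison with $k=1$ gives $k^{1/4}a_k\ge D/2$.

If $k<300$, repeat Case 1 of Section C.3 with $N=\lceil n\mu\rceil$. By Pinsker's inequality, one record moves the decision by at most $\mu/2$ in total variation. The regret is therefore at least $D/(4\sqrt N)\gtrsim r_n$.

If $k\ge300$, we use the information argument of Bun and Steinke (2016). Put $h=k/4$ and $N=\lceil2n\mu/\sqrt h\rceil\le p$. Take equally likely atoms $(e_i,v_i/\sqrt N)$, with the $v_i$ drawn independently from $Q$. This distribution is noiseless.

Let $w$ be the decision at $e_i$, and let $n_i$ count the copies of atom $i$. Condition on the sampled indices and the other labels, and compare with the dataset in which these copies are replaced by $(0,0)$. Group privacy bounds the mutual information by
$$
\mathrm I(v_i;w)\le\tfrac12\mu^2\,\mathbb En_i^2\le\tfrac12\big(h/4+\sqrt h/2\big)\le h/4 .
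$$
If $w$ and $v_i$ were independent, the event $\mathrm{reg}(w,v_i)\le a_k/2$ would have probability at most $e^{-h}$. By Fano's inequality, its true probability is at most $(h/4+\ln2)/h\le1/2$. The expected regret is thus at least $a_k/(4\sqrt N)\gtrsim r_n$. □

## E. Proof of Theorem 5

Write $r=d^{-1/4}$.

**Upper bound.** Put $k_1=1+\lceil\log_2(2d)\rceil$. We always have $a_k\le2$. For $k\ge k_1$, use the menu $\{\pm e_i\}+r\mathcal M$, where $\mathcal M$ is a net of $\mathbb B_2$ with at most $2^{k-k_1}$ points. This gives $a_k\le3r\,2^{-(k-k_1)/d}$. Summing yields $\bar\kappa\lesssim\ln^{1/4}(2d)$, and Theorem 2 applies.

**The hard instance.** By Theorem 3, we may assume that $d$ exceeds a large universal constant. Use Section C.2 with
$$
N=\lfloor n\varepsilon\rfloor,\qquad W=\sqrt{2/d}\;I,\qquad s^2=\frac{\gamma}{rN},\qquad\gamma=\frac1{3200},
$$
and let the $v_i$ cycle through $e_1,\dots,e_d$. Then $1\le\beta\le2$, $s\le1$ and $\|b_i\|\le1$. Also $\|\sum_iv_iv_i^\top\|\le2N/d$ and $\|A\|^2\le Ns^2$.

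Let $P_0$ have $c=0$ and $x$ uniform on $\{\pm q^{-1/2}\}^q$. The hard distribution is $\frac12P_\omega+\frac12P_0$. A sample from it can be generated from a sample of $P_\omega$ by replacing each record, with probability $1/2$, by a draw from $P_0$. This preserves privacy, so Lemmas 5 and 6 apply to the output $B$. Only the first $q$ columns of $B$ matter, and we discard the others.

**The risk of a matrix.** By symmetry, the risk of $B$ under $P_0$ is $2\,\mathbb E[\|Bx\|_\infty+r\|Bx\|]$. It lies between $r\|B\|_F/\sqrt q$ and $4\|B\|_F/\sqrt q$. The lower estimate follows from Hölder's inequality and $\mathbb E\|Bx\|^4\le3(\mathbb E\|Bx\|^2)^2$.

On $\mathcal G$, the best comparator thus has risk at most $2/\sqrt q$. Moreover, $\mathcal L(B)\ge s/2$ whenever $\|B\|_F>R:=s\sqrt q/r$.

On atom $i$ we have $w^*(c_i)=-(1+r)v_i$. Taking $w=(1+r)v_i$ in (2) and using $\ell\ge0$ gives $\ell(u,c_i)\ge2(s/20-2v_i^\top u)$. Put $\tilde B=B\,\mathbf 1\{\|B\|_F\le R\}$. On $\mathcal G$, whether or not $\|B\|_F\le R$,
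$$
\mathcal L(B)\ge\frac s{20}-2Y,\qquad Y=\frac1{3N\sqrt q}\sum_iv_i^\top\tilde BX_i .\tag{10}
$$

**Bounding $Y$.** Split $Y=Y_1(\Theta)+Y_2$ according to $X_i=\Theta^\top b_i+\tau_iz_i$. The function $Y_1$ is linear in $\Theta$, and its coefficient matrix has Frobenius norm
$$
\frac{\|\sum_ib_iv_i^\top\tilde B\|_F}{3N\sqrt q}\le\frac{s\sqrt{d/2}\,(2N/d)\,R}{3N\sqrt q}\le s^2r .
$$
Hence $\mathbb E|Y_1(\Theta')|\le s^2r$. Lemma 6, applied to $|Y_1|$, gives
$$
\mathbb E|Y_1(\Theta)|\le s^2r\,(1+5Ns)\le s(r+5\gamma).
$$
For $Y_2$, we have $\sum_i\|\tilde B^\top v_i\|^2\le2NR^2/d$. Cauchy–Schwarz and Lemma 5 give
$$
\mathbb E|Y_2|\le\frac{\sqrt2}{3N\sqrt q}\,R\sqrt{2N/d}\,\sqrt{18N}\le3sr .
$$

For large $d$, it follows that $\mathbb E|Y|\le s/320$, and so $\mathbb P[|Y|>s/80]\le1/4$. By Lemma 4 and (10), with probability at least $1/2$ the event $\mathcal G$ holds and $\mathcal L(B)\ge s/40$. Since $\mathcal L\ge0$, some $\omega\in\mathcal G$ has $\mathbb E\mathcal L(B)\ge s/80$.

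The comparator's risk is at most $2/\sqrt q=2s\sqrt{r/(3\gamma)}$, which is at most $s/160$ for large $d$. Therefore $\mathcal R\ge s/160\gtrsim d^{1/8}/\sqrt{n\varepsilon}$. □

## F. Proof of Corollary 2

For each region, $\mathrm{gw}(S)\lesssim D\sqrt K$. This is immediate for the ball, and for the polytopes it follows from the number of vertices. Lemma 1 then gives $\bar\kappa\lesssim DK^{1/4}$.

For the converse, suppose that $S\subset w_0+R\,\mathbb B_2$. Suppose also that $S$ contains more than $2^{k-1}$ points of the boundary sphere, at mutual distances at least $\theta R$. For any menu of size at most $2^{k-1}$, one such point $u$ is at distance at least $\theta R/2$ from every menu point $w$. With $v=(w_0-u)/R$,
$$
\mathrm{reg}(w,v)\ge\frac{\|u-w\|^2}{2R}\ge\frac{\theta^2R}8 .
$$

Each region has $e^{\Omega(K)}$ such points, with $R\asymp D$ and $\theta\asymp1$. For the ball and the cube, take a binary code of constant rate and constant relative distance. For the simplex, take the vertices. For the assignment polytope, greedily choose permutations that pairwise disagree in at least $m/2$ positions. Each choice excludes at most $2^m\lfloor m/2\rfloor!$ permutations. When $K$ is bounded, $a_1\ge D/2$ suffices instead.

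Hence $a_k\gtrsim D$ for some $k\gtrsim K$. Theorems 2 and 3 and Corollary 1 complete the proof. □
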